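\documentclass{article}
\usepackage{amsfonts,amssymb,amsthm}
\usepackage[centertags]{amsmath}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\U}{\mathcal U}
\newcommand{\B}{\mathcal B}
\newcommand{\OO}{\mathcal O}
\newcommand{\intr}{\operatorname{int}}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{claim}[lemma]{Claim}
\newtheorem{remark}[lemma]{Remark}
\newtheorem{example}[lemma]{Example}

\title{A Sharp Joint Osgood Condition for Monotonicity of Product-Form Control Systems with Positive Velocities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much regularity the tangent cone test for monotonicity needs for systems $\dot x_i=g_i(x,u)d_i(x)$, where $g$ is locally Lipschitz and the velocities lie locally uniformly in the interior of the ordering cone. In dimension at least two, the test is valid for all $d$ with modulus $\omega$ and all inputs with modulus $\sigma$ if and only if
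\[
\int_0^1\frac{dr}{\omega(r)\,\sigma(r/\omega(r))}=\infty .
\]
When the integral converges, we construct a counterexample for every closed, convex, pointed cone with nonempty interior. The counterexample is monotone for all inputs of bounded variation. The positive results follow from a strong invariance theorem for stacked systems, in which a transversality condition replaces Malisoff's weak zeroing hypothesis.
\end{abstract}

\section{Introduction}
\label{sec1}

Tangent cone tests let one verify that a set is invariant, or that a flow preserves an order, without computing trajectories. Suppose that states and input values are ordered by closed, convex, pointed cones $K$ and $K_u$. A system $\dot x=f(x,u)$ is {\em monotone} provided ordered initial states and ordered inputs produce ordered trajectories. For $f$ locally Lipschitz in $x$, Angeli and Sontag \cite{AS03} showed that this is equivalent to the following form of the M\"uller--Kamke condition \cite{K32,M27}, where $T^B$ is the Bouligand tangent cone:
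\begin{equation}
\xi_1\succeq\xi_2,\ \ u_1\succeq u_2\quad\Longrightarrow\quad
f(\xi_1,u_1)-f(\xi_2,u_2)\in T^B_K(\xi_1-\xi_2).\tag{$T$}
\end{equation}
Some regularity is needed. The scalar equation $\dot x=\sqrt{|x|}$ satisfies $(T)$ and has several trajectories from $0$, whereas a monotone system has at most one for each initial state and input. The classical sufficient condition is that the modulus $\omega$ of $f$ in $x$ satisfy Osgood's condition $\int_0^1dr/\omega(r)=\infty$ \cite{O98}.

Malisoff \cite{M04} gave tangential characterizations of strong invariance and monotonicity for the non-Lipschitz inclusions
\[
\dot x\in G(x,u)=\prod_{i=1}^n g_i(x,u)D_i(x),
\]
in which the $g_i$ are locally Lipschitz and the $D_i$ are state dependent disturbances. He derived monotonicity from strong invariance for two stacked copies of the system. His results rest on a {\em weak zeroing} hypothesis, which for these inclusions is imposed as $0\in D_i(x)$.

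For cone orders that hypothesis is very restrictive. The tangent condition of \cite[Theorem 3]{M04}, taken at $\xi_1=\xi_2=\xi$ and $u_1=u_2=u$, puts the symmetric set $G(\xi,u)-G(\xi,u)$ inside $K\cap(-K)=\{0\}$. So $G$ is single valued, and zeroing then forces $G=\{0\}$. To certify monotonicity of a system that moves, one must drop zeroing and study
\begin{equation}
\label{prod}
\dot x_i=g_i(x,u)\,d_i(x),\qquad i=1,\ldots,n .
\end{equation}

In this note, we find exactly how far this can be done for velocities in the interior of $K$. For the positive orthant, these are the systems whose state variables all increase, as cumulative flows or phases do. The answer involves the modulus $\sigma$ of the {\em input} as well as the modulus $\omega$ of $d$, through
\begin{equation}
\label{I}
I(\omega,\sigma)=\int_0^1\frac{dr}{\omega(r)\,\sigma(r/\omega(r))}.
\end{equation}
If $I(\omega,\sigma)=\infty$, then $(T)$ implies monotonicity. If $I(\omega,\sigma)<\infty$ and $n\ge2$, we construct a system (\ref{prod}) for which it does not, whatever the cone. For example, if $d$ has modulus $r\log^q(1/r)$ and the inputs are H\"older of exponent $b\in(0,1)$, the test is valid exactly when
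\[
q\le\frac1{1-b},
\]
while Osgood's condition gives only $q\le1$. For inputs of bounded variation, $d$ need not even be continuous. We also show that the gain over Osgood's condition is lost near velocities that have nonzero coordinates and lie outside $\pm\intr(K)$, and that the joint criterion fails if $f$ is not assumed to factor.

Section \ref{sec2} gives our hypotheses and some examples. Section \ref{sec3} states the invariance theorem and the counterexample and compares them with earlier work. They are proved in Section \ref{sec4}. Section \ref{sec5} deduces the characterizations of monotonicity, and the appendix lists the standard facts we use.

\section{Hypotheses and Examples}
\label{sec2}

We use Euclidean norms, $\B_n$ is the closed unit ball of $\R^n$, and $r^+=\max\{r,0\}$. An {\em input} is a Borel function $\alpha:[0,\infty)\to\U:=[-1,1]^m$. {\em Trajectories} are absolutely continuous functions that satisfy the dynamics for almost all (a.a.) times. Throughout, $K\subseteq\R^n$ is a closed, convex, pointed cone with nonempty interior and $K^*$ is its dual cone. We write $x\succeq x'$ for $x-x'\in K$. Input values are ordered in the same way by a closed, convex, pointed cone $K_u$, and inputs are ordered pointwise. When $m=1$, we take $K_u=[0,\infty)$.

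A {\em gauge} is a function $\omega:(0,\infty)\to(0,1]$ with $\omega(1)=1$ such that both $\omega$ and
\[
\omega^*(r):=r/\omega(r)
\]
are nondecreasing. We set $\omega(0)=0$. Every nonzero concave modulus of continuity is a multiple of a gauge on $[0,1]$. The constant $\mathbf 1$ is also a gauge. Gauges are subadditive, $\omega(r)$ and $\omega^*(r)$ lie in $[r,1]$ for $0<r\le1$, and
\begin{equation}
\label{scale}
\min\{1,c\}\,\omega(r)\le\omega(cr)\le\max\{1,c\}\,\omega(r)\qquad(c,r\ge0).
\end{equation}
We write $d\in C^\omega$ provided each compact subset of the domain of $d$ admits a constant $L$ such that $\|d(x)-d(x')\|\le L\omega(\|x-x'\|)$ on it. Thus $C^{\mathbf 1}$ consists of all locally bounded functions.

For gauges $\omega$ and $\sigma$, the integrand in (\ref{I}) equals $\sigma^*(\omega^*(r))/r$. Since $\sigma^*\circ\omega^*$ is nondecreasing, for {\em every} $\rho\in(0,1)$ we have
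\begin{equation}
\label{series}
I(\omega,\sigma)<\infty\quad\Longleftrightarrow\quad
\sum_{k\ge1}\sigma^*\big(\omega^*(\rho^k)\big)<\infty .
\end{equation}

Let $\OO\subseteq\R^n$ be open and $f:\OO\times\U\to\R^n$. Our hypotheses are the following.
\begin{itemize}
\item[$(H_\omega)$] $f(x,u)=B(x,u)d(x)$, where $B:\OO\times\U\to\R^{n\times l}$ is locally Lipschitz and $d:\OO\to\R^l$ is Borel and belongs to $C^\omega$.
\item[$(P)$] $f$ maps each compact subset of $\OO\times\U$ into a compact subset of $\intr(K)$.
\end{itemize}
Diagonal matrices $B$ give (\ref{prod}). Hypothesis $(H_\omega)$ also covers control affine systems whose vector fields are Borel and in $C^\omega$.

Our invariance theorem concerns the stacked system
\begin{equation}
\label{stack}
\dot y=f(y,\alpha(t)),\qquad \dot x\in F(x,\alpha(t)),\qquad (y,x)\in\OO\times\OO',
\end{equation}
where $\OO'\subseteq\R^{n'}$ is open and $F:\OO'\times\U\rightrightarrows\R^{n'}$ is arbitrary. The constraint set is $S=\{\Psi\le0\}$ for a locally Lipschitz function $\Psi:\OO\times\OO'\to\R$. We call $S$ {\em strongly invariant for the input $\alpha$} provided no trajectory of (\ref{stack}) that starts in $S$ leaves it. We assume:
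\begin{itemize}
\item[$(Z)$] Each zero of $\Psi$ admits a neighborhood $N\times N'$ and a constant $c>0$ such that $\langle\nabla_y\Psi(\xi),f(y,u)\rangle\le-c$ for all $y\in N$, all $u\in\U$, and all $\xi\in N\times N'$ at which $\Psi$ is differentiable.
\end{itemize}
Under weak zeroing, a velocity remains admissible when all but one of its coordinates are set to zero. Condition $(Z)$ asks instead that the vector obtained by zeroing the second block point strictly into $S$. That vector need not be admissible.

\begin{example}
\label{gauges}
The numbers $I(\omega,\mathbf 1)$ and $I(\mathbf 1,\sigma)$ are the Osgood integrals of $\omega$ and $\sigma$, and $I(\omega,\sigma)$ is at least as large as each. It can be infinite when both are finite. For $q>0$, $0\le b<1$ and $r\le1$, take
\[
\omega(r)=r\big(1+q^{-1}\log(1/r)\big)^q,\qquad \sigma(r)=r^b.
\]
The terms in (\ref{series}) are comparable to $k^{-q(1-b)}$, so $I(\omega,\sigma)=\infty$ if and only if $q(1-b)\le1$. If instead $\omega(r)=r^a$ with $0\le a<1$ and $\sigma$ is any gauge, then (\ref{series}) shows that $I(\omega,\sigma)=\infty$ exactly when $\sigma$ satisfies Osgood's condition. So H\"older continuity of $d$ is worth no more here than boundedness.
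\end{example}

\begin{example}
Let $K=K_u=[0,\infty)^n$ and $f_i(x,u)=(2+u_i)d_i(x)$, where $d_i:\R^n\to[1,2]$ is Borel and nondecreasing in $x_j$ for each $j\ne i$. Then $(H_{\mathbf 1})$, $(P)$ and $(T)$ hold. Nothing further is required of the dependence of $d_i$ on $x_i$.
\end{example}

\begin{example}
\label{order}
Let $f$ satisfy $(P)$ and $(T)$. Take $\OO'=\OO$ and
\begin{align*}
F(x,u)&=\{f(x,u'):u'\in\U,\ u\succeq u'\},\\
\Psi(y,x)&=\max\{\langle\phi,x-y\rangle:\phi\in K^*,\ \|\phi\|=1\}.
\end{align*}
Then $S=\{(y,x):y\succeq x\}$. Where $\Psi$ is differentiable, $-\nabla_y\Psi$ is a maximizing $\phi$, so $(P)$ gives $(Z)$. Also, $p-p'\in T^B_K(y-x)$ implies $(p,p')\in T^B_S(y,x)$. Indeed, if $y-x+\epsilon_jq_j\in K$ with $\epsilon_j\downarrow0$ and $q_j\to p-p'$, then $(y,x)+\epsilon_j(p'+q_j,p')\in S$ for large $j$. Hence $(T)$ gives
\begin{equation}
\label{tang}
\{f(y,u)\}\times F(x,u)\subseteq T^B_S(y,x)\qquad\forall (y,x)\in S,\ u\in\U .
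\end{equation}
\end{example}

\section{Statement and Discussion of Main Results}
\label{sec3}

\subsection{Sufficient Conditions for Strong Invariance}

\begin{theorem}
\label{inv}
Let $\omega$ be a gauge, and let $f$, $F$ and $\Psi$ satisfy $(H_\omega)$, $(Z)$ and (\ref{tang}). Then $S$ is strongly invariant for the input $\alpha$ in each of the following cases:
\begin{itemize}
\item[(a)] $\alpha\in C^\sigma$ for a gauge $\sigma$ with $I(\omega,\sigma)=\infty$;
\item[(b)] $\alpha$ has locally bounded variation.
\end{itemize}
\end{theorem}

In case (b) we may take $\omega=\mathbf 1$, so $d$ can be any locally bounded Borel function. The theorem applies to whatever trajectories exist. It makes no existence claim.

\subsection{The Matching Counterexample}

\begin{theorem}
\label{counter}
Let $n\ge2$ and $m=1$, and let $\omega$ and $\sigma$ be gauges with $I(\omega,\sigma)<\infty$. Let $v\in\intr(K)$ have no zero coordinate, and let $\eps>0$. Then there exist
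\begin{itemize}
\item affine functions $g_i:[-1,1]\to[v_i-\eps,v_i+\eps]$,
\item continuous functions $d_i:\R^n\to[1-\eps,1+\eps]$ in $C^\omega$, and
\item an input $\alpha\in C^\sigma$
\end{itemize}
with the following properties. The system $\dot x_i=g_i(u)d_i(x)$ satisfies $(P)$ and $(T)$, and it has trajectories $\gamma$ and $y$ for the input $\alpha$ such that $\gamma(0)=y(0)=0$ and $\gamma(t)\not\succeq y(t)$ for every $t>0$.
\end{theorem}

By Example \ref{order}, the condition $I(\omega,\sigma)=\infty$ in Theorem \ref{inv} therefore cannot be weakened for any pair of gauges, even when $S$ is a convex cone.

For $\eps<1$, the disturbances $D_i(x)=\{d_i(x)\}$ meet every requirement of \cite[Theorems 2 and 3]{M04} except $0\in D_i(x)$. The failure cannot be detected with piecewise constant or smooth inputs, since Theorem \ref{inv}(b) shows that the same system preserves the order for all of them.

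\subsection{Relationship to Known Results}

The closest work is \cite{M04}, from which we take the product form and the question. The reduction of monotonicity to invariance of a stack comes from \cite{AS03}. Other non-Lipschitz invariance theorems assume feedback realizability \cite{KMW04}, a one-sided Lipschitz condition \cite{DRW05}, or a stratified structure \cite{BW12}. Theorem \ref{inv} uses transversality and the regularity of the input instead.

For quasimonotone systems, Herzog \cite{H00} proved uniqueness under a one-sided Lipschitz condition with respect to a single linear functional. That is again a condition on the state dependence alone.

It is known that transversality can substitute for regularity in the state. For scalar equations with nonvanishing right-hand side, see \cite{B79} for the autonomous case and \cite{CP09} for Lipschitz dependence on time. Transversality criteria for systems are given in \cite{CPR22}. Bressan \cite{B88} proved uniqueness for discontinuous fields of bounded directional variation, a condition on the whole field. Case (b) above bounds only the variation of the input, but uses the tangency (\ref{tang}).

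Two of our devices have familiar ancestors. Comparing a solution with translates of another is the idea of the sliding method \cite{BN91}. Averaging a time dependent coefficient over a scale dependent window, and proving sharpness with oscillations on shrinking intervals, is the strategy of Colombini, De Giorgi and Spagnolo \cite{CDS79} for hyperbolic equations. The exponent $1/(1-b)$ also occurs there, as a Gevrey index. We know of no earlier appearance of the criterion (\ref{I}) or of the example in Theorem \ref{counter}.

\section{Proof of Main Results}
\label{sec4}

\subsection{Proof of Theorem \ref{inv}}

Suppose a trajectory $(y,x)$ leaves $S$, and set $\delta(t)=\Psi(y(t),x(t))$. Both classes of inputs are invariant under time shifts, so we can assume that $\delta(0)=0$ and $\delta>0$ on $(0,T]$.

Apply $(Z)$ at $(y(0),x(0))$, with $c\le1$. We take $N$ and $N'$ to be open balls of diameter at most $1$ whose closures lie in $\OO$ and $\OO'$. Let $V$ be the closed convex hull of $f(N\times\U)$. By Lemma \ref{decr},
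\begin{equation}
\label{down}
\Psi(z+sp,x')\le\Psi(z,x')-cs
\end{equation}
whenever $s\ge0$, $p\in V$, $x'\in N'$ and $z,z+sp\in N$. Let $L\ge1$ bound both $\|f\|$ on $N\times\U$ and the Lipschitz constant of $\Psi$ on $N\times N'$. Reduce $T$ so that the trajectory stays in $N\times N'$ and $y(0)+2LT\B_n\subseteq N$. Then fix $T'\in(0,T)$ such that $t+\delta(t)/c<T$ on $[0,T']$.

We measure the violation of the constraint by a time lag. Let $\beta$ be an auxiliary input, to be chosen later, and put $\eta=\sup_{[0,T]}\|\alpha-\beta\|$. Below, $C$ denotes constants that do not depend on $\beta$, on time, or on the index $k$. For $t,s\in[0,T]$, set
\[
Y(s)=\int_0^sf(y(r),\beta(r))\,dr,\qquad
\Phi(t,s)=\Psi\big(y(t)+Y(s)-Y(t),\,x(t)\big).
\]
The first argument of $\Psi$ lies in $N$. We have $\Phi(t,t)=\delta(t)$, and (\ref{down}) gives
\[
c(s'-s)\le\Phi(t,s)-\Phi(t,s')\le L^2(s'-s)\qquad(s\le s').
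\]
So for each $t\in[0,T']$ there is a unique $s(t)\in[t,T)$ with $\Phi(t,s(t))=0$. The lag $\ell(t)=s(t)-t$ satisfies
\begin{equation}
\label{comp}
\delta(t)/L^2\le\ell(t)\le\delta(t)/c .
\end{equation}
It is absolutely continuous, because
\[
c|s(t)-s(t')|\le|\Phi(t,s(t'))-\Phi(t',s(t'))|\le2L^2|t-t'|+L\|x(t)-x(t')\|.
\]

\begin{claim}
\label{lag}
For a.a. $t\in(0,T')$,
\[
\dot\ell(t)\le C\big[\ell(t)+\omega(\eta\ell(t))+\|\beta(t+\ell(t))-\beta(t)\|\big].
\]
\end{claim}

\begin{proof}
Let $E$ be a null set outside which $\dot Y=f(y,\beta)$. By Lemma \ref{SV}, $\dot s(t)=0$, and hence $\dot\ell(t)=-1$, for a.a. $t$ with $s(t)\in E$. It therefore suffices to consider a time $t$ such that $t\notin E$, $s:=s(t)\notin E$, (\ref{stack}) holds at $t$, and $\dot\ell(t)$ exists and is positive.

Put $z(t)=y(t)+Y(s(t))-Y(t)$ and $p=f(y(s),\beta(s))\in V$. The chain rule gives
\[
\dot z(t)=f(z(t),\alpha(t))+\dot\ell(t)\,p+R_1+R_2+R_3,
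\]
where
\begin{align*}
R_1&=f(y(s),\beta(s))-f(y(s),\beta(t)),\\
R_2&=\big[f(y(s),\beta(t))-f(y(s),\alpha(t))\big]-\big[f(y(t),\beta(t))-f(y(t),\alpha(t))\big],\\
R_3&=f(y(s),\alpha(t))-f(z(t),\alpha(t)).
\end{align*}
Since $f$ is Lipschitz in $u$, we have $\|R_1\|\le C\|\beta(s)-\beta(t)\|$ and
\[
\|y(s)-z(t)\|=\Big\|\int_t^s\big[f(y,\alpha)-f(y,\beta)\big]\,dr\Big\|\le C\eta\ell .
\]
Hence $\|R_3\|\le C\omega(\eta\ell)$ by $(H_\omega)$ and (\ref{scale}).

The factorization enters through $R_2$. With $Q(\cdot)=B(\cdot,\beta(t))-B(\cdot,\alpha(t))$,
\[
R_2=Q(y(s))\big[d(y(s))-d(y(t))\big]+\big[Q(y(s))-Q(y(t))\big]d(y(t)).
\]
Thus $\|R_2\|\le C(\eta\,\omega(\ell)+\ell)\le C(\omega(\eta\ell)+\ell)$, by (\ref{scale}) and $\eta\le2\sqrt m$.

The point $\xi=(z(t),x(t))$ lies in $S$. By (\ref{tang}), $w=(f(z(t),\alpha(t)),\dot x(t))$ lies in $T^B_S(\xi)$, so $\Psi(\xi+\epsilon_jw)\le o(\epsilon_j)$ for some sequence $\epsilon_j\downarrow0$. Let $R=R_1+R_2+R_3$. Using (\ref{down}),
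\begin{align*}
0=\Psi\big(z(t+\epsilon_j),x(t+\epsilon_j)\big)
&\le\Psi\big(\xi+\epsilon_jw+\epsilon_j\dot\ell(t)(p,0)\big)+L\|R\|\epsilon_j+o(\epsilon_j)\\
&\le\big(L\|R\|-c\dot\ell(t)\big)\epsilon_j+o(\epsilon_j).
\end{align*}
So $c\dot\ell(t)\le L\|R\|$, which proves the claim.
\end{proof}

Set $\rho=c/(2L^2)$ and $r_k=\rho^k$. For large $k$, let $b_k\in(0,T')$ be the first time at which $\delta=r_k$, and let $J_k=[b_{k+1},b_k]$. Then $b_k\downarrow0$. For every $\beta$, (\ref{comp}) gives $\ell\le r_k/c$ on $J_k$ and
\[
\ell(b_k)-\ell(b_{k+1})\ge\frac{r_k}{L^2}-\frac{\rho r_k}c=\frac{r_k}{2L^2}.
\]
Integrating Claim \ref{lag}, we obtain
\begin{equation}
\label{cross}
r_k\le C\int_{J_k}\big[r_k+\omega(\eta r_k)+\|\beta(t+\ell(t))-\beta(t)\|\big]\,dt .
\end{equation}
We are free to use a different $\beta$ for each $k$.

\smallskip
{\em Case (a).} Write $r=r_k$ and $h=\omega^*(r^2)\le1$. We choose $\beta$ so that the integrand in (\ref{cross}) is at most $Cr/\sigma^*(h)$. Its first term obeys this bound because $\sigma^*(h)\le1$.

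If $h\le r$, take $\beta=\alpha$. The second term vanishes, and the third is at most
\[
C\sigma(r)=Cr/\sigma^*(r)\le Cr/\sigma^*(h).
\]

If $h>r$, take $\beta(t)=h^{-1}\int_t^{t+h}\alpha$. Then $\eta\le C\sigma(h)$, and $\beta$ has Lipschitz constant at most $C\sigma(h)/h=C/\sigma^*(h)$ on $[0,T]$. This bounds the third term. Since $\sigma(h)\ge h>r$, the second term is at most $C$ times
\[
\omega(r\sigma(h))=\frac{r\sigma(h)}{\omega^*(r\sigma(h))}\le\frac{r\sigma(h)}{\omega^*(r^2)}=\frac r{\sigma^*(h)} .
\]

In both situations, (\ref{cross}) gives $b_k-b_{k+1}\ge C^{-1}\sigma^*(\omega^*(\rho^{2k}))$. The left-hand sides are summable. By (\ref{series}) the right-hand sides are not, a contradiction.

\smallskip
{\em Case (b).} Take $\beta=\alpha$, so that $\eta=0$. Let $W(t)$ be the variation of $\alpha$ on $[0,t]$. Then
\begin{align*}
\int_{J_k}\|\alpha(t+\ell(t))-\alpha(t)\|\,dt
&\le\int_{J_k}\big[W(t+r_k/c)-W(t)\big]\,dt\\
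&\le\frac{r_k}c\big[W(b_k+r_k/c)-W(0+)\big].
\end{align*}
So (\ref{cross}) gives $1\le C[b_k+W(b_k+r_k/c)-W(0+)]$. The right-hand side tends to $0$, again a contradiction. This proves Theorem \ref{inv}.

\subsection{Proof of Theorem \ref{counter}}

The idea is to build a field that pulls nearby points toward a reference trajectory $\gamma$ and pushes them slightly forward as it does so. A trajectory that is ahead of $\gamma$ on the same curve is thrown off the curve whenever the input changes. In returning to the curve, it increases its lead.

\smallskip
{\em Step 1: the system.} Fix a linear functional $\lambda$ that is positive on $K\setminus\{0\}$ and has $\lambda(v)=1$. Since $n\ge2$ and no $v_i$ vanishes, there is a diagonal matrix $A$ with $Av\in\intr(K)\setminus\R v$. By compactness, there is $\kappa>0$ such that
\begin{equation}
\label{kappa}
\langle\phi,v\rangle\lambda(z)\ge\kappa\qquad\text{for all unit vectors }\phi\in K^*,\ z\in K .
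\end{equation}
Constants implied by $O(\cdot)$ depend only on $K,v,\lambda,A$. We choose $M\ge1$ large, then $a,\nu\in(0,1)$ small, and finally $\mu\in(0,a)$ small. Until Step 4 the input $\alpha$ is arbitrary, and {\em none of our parameters or constants depends on it}. We set $\alpha(t)=0$ for $t<0$.

Put $G(u)=\mathrm{Id}+\mu uA$. For small $\mu$, $\lambda(G(u)v)\in[1/2,2]$ when $|u|\le1$. The normalized velocity $p(u)=G(u)v/\lambda(G(u)v)$ satisfies
\[
p(u)-v=\mu u\,\frac{Av-\lambda(Av)v}{\lambda(G(u)v)}.
\]
Hence, for some $c_0>0$,
\begin{equation}
\label{turn}
p(u)=v+O(\mu),\qquad \|p(u)-v\|\ge c_0\mu|u| .
\end{equation}
To obtain a bounded field on all of $\R^n$, we use the cutoffs
\[
\zeta(x)=\min\{1,(2-\|x\|)^+\},\qquad
\chi(x)=\min\{6\|\lambda\|,(\lambda(x)+3\|\lambda\|)^+\}.
\]
Note that $\chi$ is a nondecreasing function of $\lambda$, and equals $\lambda+3\|\lambda\|$ on $3\B_n$.

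Let $\gamma:\R\to\R^n$ solve the Lipschitz equation
\[
\dot\gamma=\big(1+\nu M\chi(\gamma)\big)G(\alpha(t))v,\qquad\gamma(0)=0 .
\]
Then $\lambda(\dot\gamma)\ge1/2$ and $\dot\gamma=\lambda(\dot\gamma)\,p(\alpha)$. So each $x\in\R^n$ determines a unique time $\tau(x)$ with $\lambda(\gamma(\tau(x)))=\lambda(x)$. Set
\[
w(x)=\gamma(\tau(x))-x.
\]
We have $\lambda(w(x))=0$ and $w(\gamma(t))=0$. By (\ref{turn}),
\begin{equation}
\label{w}
w(x')-w(x)=\lambda(x'-x)v-(x'-x)+O(\mu\|x'-x\|).
\end{equation}

Next we replace $\omega$ by a modulus that is closer to linear. For $r>0$, define
\[
\theta(r)=\omega^*(r^\mu),\qquad
\tilde\omega(r)=r/\theta(r)=r^{1-\mu}\omega(r^\mu),
\]
and let $\tilde\omega(0)=0$. Both functions are nondecreasing, so $\tilde\omega$ is subadditive. Also $\tilde\omega(r)\le r^{1-\mu}$. For $r\le1$ we have $r\le\omega^*(r)\le\theta(r)\le1$, and hence $\tilde\omega(r)\le\omega(r)$. Since $\theta(r)/r^\mu$ is nonincreasing,
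\begin{equation}
\label{slow}
|\log\theta(r)-\log\theta(r')|\le\mu\,|\log r-\log r'| .
\end{equation}
Let $\Omega(0)=0$, and for $w\ne0$ let
\[
\Omega(w)=\frac{w+a\|w\|v}{\theta(\|w\|)}=\tilde\omega(\|w\|)\Big(\frac w{\|w\|}+av\Big).
\]
Our system is
\begin{equation}
\label{sys}
f(x,u)=G(u)\big(v+\nu H(x)\big),\qquad H(x)=\zeta(x)\,\Omega(w(x))+M\chi(x)v .
\end{equation}
It has the required form, with $g_i(u)=(1+\mu uA_{ii})v_i$ and $d_i=1+\nu H_i/v_i$. The curve $\gamma$ is one of its trajectories for the input $\alpha$.

By (\ref{w}) and $w(0)=0$, we have $\Omega(w(x))=O(1)$ on $3\B_n$. So $H=O(M)$ on $\R^n$. For small $\nu$ and $\mu$, this gives the required bounds on $g_i$ and $d_i$, condition $(P)$, the bound $\|f\|\le2\|v\|$, and $A(v+\nu H(x))\in K$ for all $x$.

To check the modulus, let $\|w\|\ge\|w'\|>0$ and $r=\|w-w'\|>0$. The unit vectors along $w$ and $w'$ differ by at most $2r/\|w\|$, and $\|w\|\ge r/2$. Therefore
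\[
\|\Omega(w)-\Omega(w')\|\le(1+\|v\|)\tilde\omega(r)+\frac{2r}{\theta(\|w\|)}\le(5+\|v\|)\tilde\omega(r).
\]
The final bound also holds when $w'=0$. As $w(\cdot)$, $\zeta$ and $\chi$ are Lipschitz, each $d_i$ is continuous and belongs to $C^\omega$.

\smallskip
{\em Step 2: the tangent condition.}

\begin{claim}
The system (\ref{sys}) satisfies $(T)$.
\end{claim}

\begin{proof}
If $u_1\ge u_2$, then $f(x,u_1)-f(x,u_2)=\mu(u_1-u_2)A(v+\nu H(x))\in K$. By (\ref{cone}), it remains to prove the following. Let $z\in K$ and $\phi\in K^*$ be orthogonal unit vectors, let $\xi(s)=\xi_0+sz$ for some $\xi_0\in\R^n$, and let $\psi=G(u)\phi=\phi+O(\mu)$ for some $u\in[-1,1]$. Then $s\mapsto\langle\psi,H(\xi(s))\rangle$ is nondecreasing.

Put $W(s)=w(\xi(s))$. By (\ref{w}), $W$ is Lipschitz and $W'=\lambda(z)v-z+O(\mu)$ almost everywhere. By (\ref{kappa}), for small $\mu$,
\[
\langle\psi,W'\rangle\ge\kappa/2,\qquad\langle\psi,v\rangle\lambda(z)\ge\kappa/2 .
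\]
In particular $W$ vanishes at most once. So $H(\xi(\cdot))$ is continuous, and is locally Lipschitz away from at most one point. It thus suffices to check the sign of the derivative almost everywhere.

Let $\Theta=\theta(\|W\|)$. By (\ref{slow}), $|\Theta'|/\Theta\le\mu\|W'\|/\|W\|$. Therefore
\[
\Theta\,\frac d{ds}\Omega(W)=W'+a\,\|W\|'\,v-\big(W+a\|W\|v\big)\frac{\Theta'}\Theta=W'+O(a+\mu).
\]
For small $a$ and $\mu$, it follows that $\frac d{ds}\langle\psi,\Omega(W)\rangle\ge0$. Consequently
\[
\frac d{ds}\langle\psi,H(\xi)\rangle\ge
\langle\psi,\Omega(W)\rangle\frac d{ds}\zeta(\xi)+M\langle\psi,v\rangle\frac d{ds}\chi(\xi).
\]
The first term on the right is $O(1)$ and vanishes when $\|\xi\|>2$. The second is nonnegative, and is at least $M\kappa/2$ when $\|\xi\|<3$. So the sum is nonnegative once $M$ exceeds a constant depending only on $K,v,\lambda,A$.
\end{proof}

{\em Step 3: the gain from one oscillation.} Let $y$ be a trajectory of (\ref{sys}) on $[0,\infty)$ for the input $\alpha$, with $y(0)=2^{-j}v$. There is $t_*>0$ such that $y(t)\in\B_n$ on $[0,t_*]$ for all large $j$, and we consider only such $j$. Put $e=y-\gamma$, and call $\delta=\lambda(e)$ the {\em lead}. Then $\delta(0)=2^{-j}$ and
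\[
\dot e=\nu G(\alpha)\big[\zeta(y)\Omega(w(y))+M(\chi(y)-\chi(\gamma))v\big].
\]
Let $E_1=\zeta(y)\tilde\omega(\|w(y)\|)$ and $E_2=M(\chi(y)-\chi(\gamma))$. As long as $\delta>0$, both are nonnegative. Since $\lambda(w(y))=0$, we then have $\|\dot e\|=O(\nu(E_1+E_2))$ and
\[
\dot\delta=\nu\big[(a+O(\mu))E_1+(1+O(\mu))E_2\big]\ge\tfrac12\nu a\,(E_1+E_2),
\]
provided $\mu$ is small compared with $a$. This is our last requirement on the parameters. It follows that $\delta$ is positive and nondecreasing for all time, and that for a constant $\Lambda\ge1$,
\begin{equation}
\label{ratchet}
\|\dot e\|\le\Lambda\dot\delta,\qquad\tilde\omega(\|w(y)\|)\le\Lambda\dot\delta\qquad\text{a.e. on }[0,t_*].
\end{equation}

For $k\ge1$, set
\[
r_k=2^{-k},\qquad h_k=\theta(r_k)\in[r_k,1],\qquad\eta_k=\sigma(h_k)\in(0,1].
\]
A {\em $k$-cell} is an interval of length $8h_k$ on which $\alpha$ behaves as follows. It rises linearly from $0$ to $\eta_k$ in time $h_k$, equals $\eta_k$ for time $3h_k$, falls linearly to $0$ in time $h_k$, and equals $0$ for time $3h_k$.

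\begin{claim}
\label{cell}
There is $c_1>0$, independent of $\alpha$, $j$, $k$ and $y$, with the following property. If $r_{k+1}\le\delta\le r_k$ on a $k$-cell contained in $[0,t_*]$, then the increment $\Delta$ of $\delta$ over that cell is at least $c_1\eta_kr_k$.
\end{claim}

\begin{proof}
We take $c_1\le1/\Lambda$, so we may assume $\Lambda\Delta<r_k$. Let $t$ minimize $\|w(y(\cdot))\|$ over the first third of the plateau where $\alpha=\eta_k$. Let $t'$ minimize it over the first third of the plateau where $\alpha=0$. By (\ref{ratchet}), $h_k\tilde\omega(\|w(y)\|)\le\Lambda\Delta$ at both times. Since $\theta$ and $\tilde\omega$ are nondecreasing, $h_k\tilde\omega(r)\ge\min\{r,r_k\}$ for all $r\ge0$. Hence
\[
\|w(y(t))\|\le\Lambda\Delta,\qquad\|w(y(t'))\|\le\Lambda\Delta .
\]

Because $\lambda(\dot\gamma)\ge1/2$, we have $t\le\tau(y(t))\le t+2\delta(t)\le t+2h_k$. So $\alpha=\eta_k$ between $t$ and $\tau(y(t))$, which gives $\gamma(\tau(y(t)))-\gamma(t)=\delta(t)p(\eta_k)$. The same reasoning applies at $t'$, with $p(0)=v$. Thus
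\[
w(y(t))=\delta(t)p(\eta_k)-e(t),\qquad w(y(t'))=\delta(t')v-e(t').
\]
Subtracting,
\[
\delta(t)\big(p(\eta_k)-v\big)=w(y(t))-w(y(t'))+e(t)-e(t')+(\delta(t')-\delta(t))v .
\]
By (\ref{turn}) and (\ref{ratchet}), this yields $\frac12c_0\mu\,\eta_kr_k\le(3\Lambda+\|v\|)\Delta$.
\end{proof}

{\em Step 4: the input.} Let $N_k=\lceil1/(c_1\eta_k)\rceil$. Then
\[
N_kh_k\le(1+1/c_1)\,\frac{h_k}{\sigma(h_k)}=(1+1/c_1)\,\sigma^*\big(\omega^*(2^{-\mu k})\big).
\]
By (\ref{series}) with $\rho=2^{-\mu}$, the times $t_k=\sum_{i\ge k}8N_ih_i$ are finite and decrease to $0$. Define $\alpha$ by filling each interval $[t_{k+1},t_k]$ with $N_k$ consecutive $k$-cells, and set $\alpha=0$ elsewhere. There is no circularity, since $c_1$ does not depend on $\alpha$.

If $t$ and $t'$ lie in one $k$-cell, then (\ref{scale}) gives
\[
|\alpha(t)-\alpha(t')|\le\sigma(h_k)\min\{1,|t-t'|/h_k\}\le\sigma(|t-t'|).
\]
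Otherwise, each of the two points is either a zero of $\alpha$ or lies in a cell having an endpoint between $t$ and $t'$. Since $\alpha$ vanishes at endpoints of cells, both values then lie in $[0,\sigma(|t-t'|)]$. Hence $\alpha\in C^\sigma$.

Fix $k_0$ with $t_{k_0}\le t_*$, and let $j>k_0$ be large. We show by downward induction that
\begin{equation}
\label{lead}
\delta(t_k)\ge r_k\qquad(k_0\le k\le j).
\end{equation}
For $k=j$, this holds because $\delta(0)=r_j$. Suppose $\delta(t_{k+1})\ge r_{k+1}$ but $\delta(t_k)<r_k$. Then Claim \ref{cell} applies to all $N_k$ cells in $[t_{k+1},t_k]$. This gives $\delta(t_k)\ge N_kc_1\eta_kr_k\ge r_k$, a contradiction.

Let $j\to\infty$. By Lemma \ref{compact}, a subsequence of these trajectories converges to a trajectory $y$ with $y(0)=0$. Its lead is nondecreasing and satisfies (\ref{lead}) for every $k\ge k_0$. So $\lambda(y(t)-\gamma(t))>0$, and therefore $\gamma(t)\not\succeq y(t)$, for every $t>0$. This proves Theorem \ref{counter}.

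\begin{remark}
\label{factor}
The factorization in $(H_\omega)$ cannot be replaced by separate bounds in $x$ and $u$. Suppose that neither $\omega$ nor $\sigma$ satisfies Osgood's condition. By Example \ref{gauges}, this is compatible with $I(\omega,\sigma)=\infty$. The gauge $\varpi(r)=\min\{\omega(r),\sigma(r),\sqrt r\}$ then has $\sum_k\varpi^*(2^{-k})<\infty$.

Build $\alpha\in C^\varpi$ as in Step 4, with $h_k=r_k$, $\eta_k=\varpi(r_k)$ and $c_1=1/4$. The scalar field
\[
f(x,u)=1+(u-\alpha(x))^+
\]
satisfies $(P)$ and $(T)$ for $K=[0,\infty)$. It is Lipschitz in $u$ and has modulus $\omega$ in $x$, uniformly in the other variable. For the input $\alpha$, the lead $\delta=x-t$ solves $\dot\delta=(\alpha(t)-\alpha(t+\delta))^+$. If $r_{k+1}\le\delta\le r_k$ on a $k$-cell, then $\dot\delta\ge\eta_k/2$ during the first half of the descent, so $\Delta\ge\eta_kr_k/4$. Step 4 now produces a trajectory from $0$ other than $x(t)=t$.
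\end{remark}

\section{Infinitesimal Characterizations of Monotonicity}
\label{sec5}

\subsection{Background and Statement of Results}

Let $\mathcal A$ be a class of inputs. We call $\dot x=f(x,u)$ {\em monotone on $\mathcal A$} provided the following holds. If $\alpha_1\succeq\alpha_2$ belong to $\mathcal A$, and $y$ and $x$ are trajectories on $[0,T]$ for $\alpha_1$ and $\alpha_2$ with $y(0)\succeq x(0)$, then $y(t)\succeq x(t)$ on $[0,T]$.

\begin{theorem}
\label{mono}
Let $f$ satisfy $(H_\omega)$ and $(P)$. Let $\mathcal A$ be either the class of inputs of locally bounded variation, or the class of inputs in $C^\sigma$ for a gauge $\sigma$ with $I(\omega,\sigma)=\infty$. Then $(T)$ implies monotonicity on $\mathcal A$. If $d$ is continuous, the converse also holds.
\end{theorem}

The next result shows how the threshold depends on the direction of motion. Take $m=1$, and let $v\in\R^n$ have no zero coordinate. Let $\Sigma(v,\eps,\omega)$ be the set of systems (\ref{prod}) on $\R^n$ such that each $g_i$ is locally Lipschitz with $|g_i-v_i|\le\eps$, and each $d_i$ is Borel and in $C^\omega$ with $|d_i-1|\le\eps$. We say that the test is {\em $(\omega,\sigma)$-valid at $v$} provided there is $\eps>0$ such that every system in $\Sigma(v,\eps,\omega)$ satisfying $(T)$ is monotone on the inputs in $C^\sigma$.

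\begin{theorem}
\label{class}
Let $n\ge2$, let $\omega$ and $\sigma$ be gauges, and let $v$ have no zero coordinate.
\begin{itemize}
\item[(a)] If $v\in\intr(K)\cup\intr(-K)$, then the test is $(\omega,\sigma)$-valid at $v$ if and only if $I(\omega,\sigma)=\infty$.
\item[(b)] Otherwise, it is $(\omega,\sigma)$-valid at $v$ if and only if $\int_0^1dr/\omega(r)=\infty$.
\end{itemize}
\end{theorem}

The restriction $n\ge2$ is needed. For $n=1$ and small $\eps$, the bi-Lipschitz substitution $z=\int_0^xd\xi/d(\xi)$ turns (\ref{prod}) into a locally Lipschitz system.

\subsection{Proof of Theorems \ref{mono} and \ref{class}}

Assume the hypotheses of Theorem \ref{mono} and $(T)$. Let $y,x,\alpha_1,\alpha_2$ be as in the definition of monotonicity. Then $(y,x)$ is a trajectory of the stack in Example \ref{order} for the input $\alpha_1$, and it starts in $S$. By Theorem \ref{inv} it stays in $S$. Only the regularity of $\alpha_1$ is used here.

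Conversely, let $d$ be continuous and the system be monotone on $\mathcal A$. Given $\xi_1\succeq\xi_2$ and constant inputs $u_1\succeq u_2$, Peano's theorem gives $C^1$ trajectories $y$ and $x$ from $\xi_1$ and $\xi_2$. Since $y-x$ stays in $K$, its derivative at $0$ lies in $T^B_K(\xi_1-\xi_2)$. This proves Theorem \ref{mono}.

For $v\in\intr(K)$ and small $\eps$, every system in $\Sigma(v,\eps,\omega)$ satisfies $(H_\omega)$ and $(P)$. In this case Theorem \ref{class}(a) follows from Theorems \ref{counter} and \ref{mono}. The case $v\in\intr(-K)$ reduces to it, because replacing $K$ by $-K$ and $u$ by $-u$ changes neither $(T)$ nor monotonicity.

Part (b) uses classical arguments, which we include. Fix $e\in\intr(K)$. Suppose that $\omega$ satisfies Osgood's condition and that $(T)$ holds. For $y,x,\alpha_1,\alpha_2$ as in the definition of monotonicity, set
\[
\delta(t)=\max\{\langle\phi,x(t)-y(t)\rangle:\phi\in K^*,\ \langle\phi,e\rangle=1\}.
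\]
This function is Lipschitz, and $\delta(0)\le0$. The vector $y+\delta e-x$ lies in $K$ and is orthogonal to any maximizing $\phi$. So at a.a. times at which $\delta>0$, condition $(T)$ gives
\[
\dot\delta=\langle\phi,\dot x-\dot y\rangle\le\langle\phi,f(y+\delta e,\alpha_1)-f(y,\alpha_1)\rangle\le C\omega(\delta).
\]
Osgood's condition forces $\delta\le0$, that is, $y\succeq x$.

Now suppose that $\int_0^1dr/\omega(r)<\infty$. The line $\R v$ misses $\intr(K)$, so separation gives $\phi\in K^*$ with $\langle\phi,v\rangle=0$ and $\langle\phi,e\rangle=1$. Let $\varpi(r)=\min\{\omega(r),\sqrt r\}$ and
\[
f(x,u)=v+\nu\,\varpi\big(\langle\phi,x\rangle^+\big)e .
\]
For small $\nu>0$, this system belongs to $\Sigma(v,\eps,\omega)$, with $g_i=v_i$. It satisfies $(T)$ because $f$ preserves the order. Since $1/\varpi$ is integrable at $0$, the problem $\dot z=\nu\varpi(z)$, $z(0)=0$ has a solution that is positive for $t>0$. Then $tv$ and $tv+z(t)e$ are distinct trajectories from $0$, so monotonicity fails even for constant inputs. This proves Theorem \ref{class}.

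\appendix
\section{Background in Nonsmooth Analysis}

For $x\in S$, the {\em Bouligand tangent cone} $T^B_S(x)$ is the set of vectors $p$ for which there are $\epsilon_j\downarrow0$ and $p_j\to p$ with $x+\epsilon_jp_j\in S$. The {\em dual cone} of $K$ is $K^*=\{\phi:\langle\phi,z\rangle\ge0\ \forall z\in K\}$. For $z\in K$, we have (see \cite[Chapter 6]{RW98})
\begin{equation}
\label{cone}
T^B_K(z)=\{p:\langle\phi,p\rangle\ge0\text{ for all }\phi\in K^*\text{ with }\langle\phi,z\rangle=0\}.
\end{equation}

The first lemma below follows by mollifying $\Psi$. The second is a special case of a theorem of Serrin and Varberg \cite{SV69}. The third combines Carath\'eodory's existence theorem with the Arzel\`a--Ascoli theorem.

\begin{lemma}
\label{decr}
Let $\Psi$ be Lipschitz on an open convex set, with $\langle\nabla\Psi,p\rangle\le-c$ almost everywhere. Then $\Psi(\xi+sp)\le\Psi(\xi)-cs$ whenever $s\ge0$ and both points lie in the set.
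\end{lemma}

\begin{lemma}
\label{SV}
Let $s$ be an absolutely continuous real function on an interval, and let $E\subseteq\R$ be a null set. Then $\dot s(t)=0$ for a.a. $t\in s^{-1}(E)$.
\end{lemma}

\begin{lemma}
\label{compact}
Let $f:\R^n\times\U\to\R^n$ be bounded and continuous, and fix an input. From each initial state there is a trajectory on $[0,\infty)$. Every sequence of such trajectories with bounded initial states has a subsequence that converges locally uniformly to a trajectory.
\end{lemma}

\end{document}
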